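# REMOVING THE SUBSAMPLING BIAS FROM REWEIGHTED LINEAGE TREES: A PARITY RULE AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a completely observed lineage tree, giving weight $2^{-m}$ to a cell that has divided $m$ times removes the effect of proliferation from a snapshot. Subsampling hides divisions and biases these weights. We ask whether other weights, computed from the shape of the observed tree, can undo this. For a branching SDE without death, in which each cell is observed with known probability $q\ge 1/2$, we give nonnegative weights that are exactly unbiased. At $q=1/2$, walking from the root into the subtree with an odd number of leaves produces an exact sample of the SDE without branching. Below $1/2$, no exact sampler uses a uniformly bounded expected number of trees. We determine the minimax error from $K$ trees up to constants when the division rate is bounded. When only the mean clone size is bounded, the error is $K^{-\frac2\pi\arcsin\sqrt q+o(1)}$ for $q<1/2$. The results extend to death rates proportional to the division rate.

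## 1 Introduction

Trajectory inference aims to recover the motion of cells in gene expression space from destructive snapshots. Global Waddington-OT (gWOT) does this consistently from samples of the marginals of a gradient SDE [2]. A growing population does not provide such samples, because it over-represents the states in which cells divide quickly.

Ventre, Forrow, Gadhiwala, Chakraborty, Angel and Schiebinger [1] correct for this with lineage tracing. They weight each leaf by $2^{-m}$, where $m$ is its generation number, as in the forward sampling of Nozoe, Kussell and Wakamoto [3]. Without death or subsampling, the weighted measure is unbiased for the marginal of the SDE. Otherwise some divisions are missing from the tree. They compute the resulting bias, reduce it heuristically, and argue that it cannot be entirely removed from such data. Their exact correction for subsampling requires a record of the hidden divisions [1, Section 6]. Related corrections also use additional records, of dead lineages [4] or of hidden births [5].

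The generation number counts the sister clades along a lineage but ignores their sizes. Can these sizes replace the hidden divisions, and how many trees does it take? We show that they can, and we determine the cost. Our estimators use no branch lengths and no knowledge of the drift or the division rate. Our lower bounds show that exact branch lengths would not improve the rates.

Several ingredients come from other problems. Alternating geometric weights go back to Good and Toulmin [6]. Our thinning identity is the one used for deletion channels in [7, 8], and leftmost lineages in planar trees were used by Geiger [9]. The closest statistical result concerns lossy population recovery. There, Polyanskiy, Suresh and Wu [10] found a transition at $q=1/2$, with error exponent $q/(2(1-q))$ below it; see also [11]. We follow their strategy of linear estimators, complex analysis and two-point lower bounds. The branching property changes the answer: at $q=0.1$ their exponent is $0.056$ and ours is $0.205$. An arcsine exponent also occurs in the deterministic extrapolation of completely monotone functions [12].

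### Mathematical overview

Each cell follows
$$dX_t=-\nabla\Psi(t,X_t)\,dt+\sqrt\tau\,dB_t, \tag{1}$$
divides at rate $b(t,x)$ and dies at rate $d(t,x)$. At time $T$, each living cell is observed with probability $q$. From $K$ independent trees we want to recover the law $p_T$ of $X_T$.

We assume that $d=\varepsilon b$ for a known $\varepsilon\in[0,1)$. The case without death is $\varepsilon=0$. Set
$$\kappa=\frac q{1-\varepsilon},\qquad \beta=\frac1\kappa-1 .$$
For an observed cell $x$, let $n_1(x),\dots,n_{\tilde m(x)}(x)$ be the sizes of the sister clades met between the root and $x$ in the observed tree. Our replacement for $2^{-\tilde m(x)}$ is
$$W(x)=\frac1q\prod_{j=1}^{\tilde m(x)}\frac{1+(-\beta)^{n_j(x)}}2 . \tag{2}$$

For $M>1$ we consider two classes of models.

- $\mathcal B_M$: there is a bounded $\bar b$ with $b(t,\cdot)\le\bar b(t)$ and $(1-\varepsilon)\int_0^T\bar b\le\ln M$.
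- $\mathcal C_M$: the expected number of cells alive at $T$ is at most $M$.

Fix a continuous nonconstant $f$ with $|f|\le1$. Let $\mathcal R_K$ be the minimax root-mean-square error for $p_T(f)=\int f\,dp_T$ over a class. Finally, put
$$\kappa_M=\frac{M-1}{2M-1},\qquad \theta_M=\frac{M-1}{M+\beta},\qquad I(a)=\int_0^a\frac{du}{\sqrt{u(u+1)(u+\theta_M)}} .$$
Our results can be summarized as follows.

**Theorem 1.**

1. *If $\kappa\ge1/2$, the weights (2) are nonnegative and unbiased for $p_T$, and an exact sample of $p_T$ can be drawn from $2/(1-\varepsilon)$ trees on average. If $\kappa<1/2$, no exact sampler uses an expected number of trees that is bounded over all models.*
2. *$\mathcal R_K(\mathcal B_M)$ is bounded above and below by constant multiples of*
$$r_K=\begin{cases}K^{-1/2}&\text{if }\kappa>\kappa_M,\\ (\ln K/K)^{1/2}&\text{if }\kappa=\kappa_M,\\ K^{-\gamma_M},\quad \gamma_M=I(1/\beta)/I(\infty)<\tfrac12,&\text{if }\kappa<\kappa_M.\end{cases}$$
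3. *If $\kappa<1/2$, then $\mathcal R_K(\mathcal C_M)=K^{-\frac2\pi\arcsin\sqrt\kappa+o(1)}$. One explicit estimator, independent of $M$ and $f$, attains this exponent.*

### Organization of the paper

Section 2 describes the observations. Section 3 derives the weights (2) and the exact sampler. Section 4 proves the structural result behind the rates: clone sizes of a branching SDE are always mixtures of geometric laws. Section 5 constructs the estimators for small $\kappa$, and Section 6 proves their optimality.

## 2 Observations and mathematical assumptions

### 2.1 Description of the model

A model consists of a law $\mu_0$ on $\mathbb R^g$, a potential $\Psi$, and bounded Borel rates $b,d\ge0$. The diffusivity $\tau>0$ is fixed. The drift is Borel, Lipschitz in $x$ uniformly in $t$, and bounded at $x=0$. Each tree starts from one founder with law $\mu_0$. The two daughters of a division start at their mother's state and evolve independently.

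**Assumption 2.** *We have $d=\varepsilon b$, and the constants $\varepsilon\in[0,1)$ and $q\in(0,1]$ are known.*

We will often use the identities
$$q(1+\beta)=1-\varepsilon,\qquad 1-q-q\beta=\varepsilon. \tag{3}$$
In particular $\beta>-1$. That death and sampling enter through the single parameter $\kappa$ is familiar for constant rates [13].

### 2.2 Description of the observations

Let $\mathcal N$ be the set of cells alive at $T$ and $\tilde{\mathcal N}$ the set of observed cells, of sizes $N$ and $n$. We identify a cell with its state when evaluating functions. The observation $\mathcal T$ is the binary tree spanned by $\tilde{\mathcal N}$, with the states of its leaves and the dates of its nodes.

We observe $K$ independent copies of $\mathcal T$, counting empty trees. Constants $c,C>0$ never depend on $K$ or on the model within its class. We use the convention $0^0=1$.

## 3 Deconvolving the subsampling using the ranks of the leaves

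### 3.1 Ranks in a randomly ordered tree

At every division, toss an independent fair coin to call one daughter left and the other right. This orders the cells. For an observed cell $x$, let $L_x$ and $L'_x$ count the observed cells to its left and to its right. For a living cell $x$, let $L_x^\circ$ count the living cells to its left.

Given $\mathcal T$, each sister clade of $x$ lies to its left with probability $1/2$, independently of the others. Hence
$$\mathbf E[z^{L_x}\mid\mathcal T]=\prod_j\frac{1+z^{n_j(x)}}2 . \tag{4}$$
Conditioning instead on the whole ordered process before subsampling gives
$$\mathbf E\big[\mathbf 1_{x\in\tilde{\mathcal N}}\,z^{L_x}\,\big|\,\text{ordered process}\big]=q\,(1-q+qz)^{L_x^\circ}. \tag{5}$$

For a real sequence $\ell=(\ell_k)_{k\ge0}$, define the signed measure
$$\hat p^{\,\ell}=\frac1K\sum_{i=1}^K\ \sum_{x\in\tilde{\mathcal N}_i}\mathbf E[\ell_{L_x}\mid\mathcal T_i]\;\delta_x . \tag{6}$$
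The weights of [1] correspond to $\ell=(1,0,0,\dots)$, and the weights (2) to $\ell_k=(-\beta)^k/q$. In general they take $O(n^2)$ operations per tree. One passes $(\ell_k)_{k<n}$ down from the root, and at each edge replaces $\ell_k$ by $(\ell_k+\ell_{k+n'})/2$, where $n'$ is the size of the sister clade.

We need a version of the classical many-to-one formula that distinguishes left from right. Let $X$ solve (1), and put $\mathcal E_s=\exp\int_0^s(b-d)(t,X_t)\,dt$. Let $\eta_{s,x}$ be the law of the number of observed descendants of a cell at $(s,x)$.

Given $X$, take two independent Poisson processes of intensity $b(t,X_t)\,dt$, and give a point at time $t$ an independent mark with law $\eta_{t,X_t}$. Let $\mathsf L_s$ and $\mathsf L_s'$ be the sums of their marks up to time $s$. Let $\mathsf n_s,\mathsf n_s'$ be two further independent draws from $\eta_{s,X_s}$.

An internal node $v$ of $\mathcal T$ separates two consecutive leaves. Let $L_v$ and $L_v'$ count the leaves on the two sides of this gap.

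**Lemma 3.** *For nonnegative measurable $F$,*
$$\mathbf E\sum_{x\in\tilde{\mathcal N}}F(x,L_x,L_x')=q\,\mathbf E\big[\mathcal E_T\,F(X_T,\mathsf L_T,\mathsf L_T')\big], \tag{7}$$
$$\mathbf E\sum_{v}F(L_v,L_v')=\int_0^T\mathbf E\big[\mathcal E_s\,b(s,X_s)\,F(\mathsf L_s+\mathsf n_s,\mathsf L_s'+\mathsf n_s')\,\mathbf 1_{\mathsf n_s,\mathsf n_s'\ge1}\big]\,ds. \tag{8}$$

*Proof.* Consider an ancestral line with divisions at $s_1<\dots<s_m$ and a prescribed left or right choice at each. Its density with respect to the law of $X$ and Lebesgue measure is $e^{-\int(b+d)}\prod_jb(s_j,X_{s_j})$. Given the line, the sister subtrees are independent, with sizes of law $\eta_{s_j,X_{s_j}}$.

The two Poisson processes produce the same configuration with density $e^{-2\int b}\prod_jb(s_j,X_{s_j})$. The ratio of the two densities is $\mathcal E_T$, and the last cell is observed with probability $q$. This proves (7). For (8), stop the line at a division at time $s$ and attach two independent daughters. $\square$

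In particular $\mathbf EN=\mathbf E\mathcal E_T$, so $\mathcal B_M\subset\mathcal C_M$. For bounded Borel $f$ and $|w|\le1$, define
$$\Phi_f(w)=\mathbf E\sum_{x\in\mathcal N}f(x)\,w^{L_x^\circ}.$$

**Corollary 4.** *We have $\Phi_f(\varepsilon)=p_T(f)$.*

*Proof.* Let $N_s$ be the population size at time $s$. Since $b(\varepsilon^2-\varepsilon)+d(1-\varepsilon)=0$, the process $\varepsilon^{N_s}$ is a bounded martingale. So with complete sampling, every $\eta_{s,x}$ has generating function equal to $\varepsilon$ at $\varepsilon$. It follows that $\mathbf E[\varepsilon^{\mathsf L_T}\mid X]=\exp\int_0^T(\varepsilon-1)b=1/\mathcal E_T$. Apply (7) with $q=1$. $\square$

### 3.2 Exact weights and the parity rule

The *parity rule* discards a tree if it has an even number of leaves. Otherwise it starts at the root, always moves to the child with an odd number of leaves, and returns the leaf $x^*$ that it reaches.

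**Theorem 5.** *Let $\kappa\ge1/2$.*

1. *The weights (2) are nonnegative, and*
$$\sum_{x\in\tilde{\mathcal N}}W(x)=\frac{1-(-\beta)^n}{1-\varepsilon}\le\frac2{1-\varepsilon},\qquad \mathbf E\sum_{x\in\tilde{\mathcal N}}W(x)\,\delta_x=p_T .$$
2. *Keep each observed leaf independently with probability $1/(2\kappa)$, and apply the parity rule to the remaining tree. It succeeds with probability $(1-\varepsilon)/2$. Given success, $x^*$ has law $p_T$.*

*Proof.* Here $|\beta|\le1$, so every factor in (2) is nonnegative. The ranks $L_x$ take each of the values $0,\dots,n-1$ once. By (4), the total weight is $q^{-1}\sum_{k<n}(-\beta)^k$, which equals the stated expression by (3). Equations (3)–(5) with $z=-\beta$ give
$$\mathbf E\sum_xW(x)f(x)=\Phi_f(\varepsilon)=p_T(f).$$

The extra thinning in part 2 reduces the problem to $\beta=1$ and $q=(1-\varepsilon)/2$. Then $W(x)=1/q$ if all the $n_j(x)$ are even, and $W(x)=0$ otherwise. Since $n=1+\sum_jn_j(x)$, no leaf qualifies when $n$ is even. When $n$ is odd, only $x^*$ qualifies. Part 1 therefore gives $\mathbf E[f(x^*);\,n\text{ odd}]=q\,p_T(f)$. $\square$

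In a time course with $\kappa\ge1/2$ at each timepoint $t_i$, the rule yields independent exact samples of the marginals $p_{t_i}$. These are the data assumed by gWOT [2], which can therefore be used without modification.

*Remark 6.* At $\kappa=1$, the weights (2) are those of [1] divided by $q$, so the biases due to death and to subsampling cancel. If $\varepsilon=0$, equations (4) and (5) give more. For every $q$ and every fixed complete tree,
$$\mathbf E[\mathbf 1_{x\in\tilde{\mathcal N}}W(x)]=\mathbf P(L_x^\circ=0)=2^{-m(x)},$$
where $m(x)$ is the real generation number. For $q<1/2$, however, $W$ can be exponentially large in $n$.

## 4 Clone sizes are mixtures of geometric laws

When the rates do not depend on the state, the size of a surviving clone is geometric [14]. The next result shows what remains of this for arbitrary rates. Define
$$a_k(f)=\mathbf E\sum_{x\in\tilde{\mathcal N}}f(x)\mathbf 1_{L_x=k}.$$

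**Proposition 7.** *There is a positive measure $\nu$ on $[0,1)$ such that*
$$\mathbf P(n=k+1)=\int\theta^k\,\nu(d\theta)\quad(k\ge0),\qquad \int\frac{\nu(d\theta)}{1-\theta}\le1. \tag{9}$$
*For each Borel $f$ with $|f|\le1$, there is $h\in L^2(\nu)$ with $\|h\|^2\le q\,\mathbf EN$ and*
$$a_k(f)=\int\theta^kh\,d\nu,\qquad p_T(f)=\int\frac{h(\theta)}{q(1+\beta\theta)}\,\nu(d\theta). \tag{10}$$

*Proof.* **Step 1.** Let $\mathcal H$ be the $L^2$ space of the measure $q\mathcal E_T\,d\mathbf P$ on paths, and let $\psi_k=\mathbf P(\mathsf L_T=k\mid X)$. A tree has one leaf with $(L_x,L'_x)=(k,l)$ if $n=k+l+1$, and none otherwise. Since $\mathsf L_T$ and $\mathsf L_T'$ are i.i.d. given $X$, equation (7) gives
$$\mathbf P(n=k+l+1)=\langle\psi_k,\psi_l\rangle_{\mathcal H}.$$
Similarly, a tree has one node with $(L_v,L'_v)=(k+1,l+1)$ if $n=k+l+2$, and none otherwise. Put $\psi_k^s=\mathbf P(\mathsf L_s+\mathsf n_s=k+1,\ \mathsf n_s\ge1\mid X)$. Equation (8) gives
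$$\mathbf P(n=k+l+2)=\int_0^T\mathbf E\big[\mathcal E_s\,b(s,X_s)\,\psi^s_k\psi^s_l\big]\,ds .$$

Thus, with $s_k=\mathbf P(n=k+1)$, both matrices $(s_{k+l})$ and $(s_{k+l+1})$ are positive semidefinite. By Stieltjes' theorem [15, Chapter 3], this is equivalent to $(s_k)$ being the moment sequence of a positive measure $\nu$ on $[0,\infty)$. The inequality $\sum_k s_k\le1$ shows that $\nu$ is carried by $[0,1)$ and proves (9).

**Step 2.** Polynomials are dense in $L^2(\nu)$. By Step 1, the map $\theta^k\mapsto\psi_k$ extends to an isometry $\iota:L^2(\nu)\to\mathcal H$. Equation (7) gives $a_k(f)=\langle f(X_T),\psi_k\rangle_{\mathcal H}$. So $h=\iota^*f(X_T)$ satisfies the first identity in (10), and $\|h\|^2\le q\mathbf E\mathcal E_T=q\mathbf EN$.

**Step 3.** By (5), for $|z|<1$,
$$\int\frac{h\,d\nu}{1-\theta z}=\sum_ka_k(f)z^k=q\,\Phi_f(1-q+qz).$$
The left side is analytic outside $[1,\infty)$. The right side is analytic in the disc $\{|1-q+qz|<1\}$, which avoids $[1,\infty)$ and contains $-\beta$. The two sides therefore agree at $z=-\beta$. Corollary 4 completes the proof. $\square$

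*Remark 8.* By (9), the function $G(z)=\mathbf Ez^n$ extends analytically to a strictly increasing function on $(-\infty,1)$. Step 3 with $f=1$ gives $G(-\beta)=\varepsilon$. So, given $\varepsilon$, the law of $n$ identifies $q$.

**Lemma 9.** *In $\mathcal B_M$, the measure $\nu$ is carried by $[0,\theta_M]$, and $\mathbf P(n>k)\le\theta_M^k$.*

*Proof.* Let $1<z<1/\theta_M$, so that $M(z-1)<z+\beta$. The relation
$$\frac{u(s)-1}{u(s)-\varepsilon}=\frac{z-1}{z+\beta}\exp\Big((1-\varepsilon)\int_s^T\bar b\Big)$$
then defines a finite function $u>1$. It satisfies $u(T)=1-q+qz$ and $\dot u=-\bar b(u-1)(u-\varepsilon)$.

The drift of $u(s)^{N_s}$ is $u^{N_s-1}$ times the sum, over living cells, of $\dot u+b(u-1)(u-\varepsilon)\le0$. This process is thus a nonnegative local supermartingale, and $\mathbf Ez^n=\mathbf Eu(T)^N\le u(0)<\infty$. By (9), $\nu$ is carried by $[0,1/z)$. Let $z\uparrow1/\theta_M$. Finally, $\mathbf P(n>k)=\int\theta^k(1-\theta)^{-1}d\nu\le\theta_M^k$. $\square$

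## 5 Reweighting when few cells are observed

### 5.1 Bias and variance

By (10), we should approximate $1/(q(1+\beta\theta))$ on the support of $\nu$ by a power series with small coefficients. Write
$$\ell(\theta)=\sum_k\ell_k\theta^k=\frac{1-e(\theta)}{q(1+\beta\theta)} . \tag{11}$$

**Lemma 10.** *Let $|f|\le1$. For models in $\mathcal B_M$, set $V=\frac{1+\sqrt{\theta_M}}{1-\sqrt{\theta_M}}\sum_k\ell_k^2\theta_M^k$. For models in $\mathcal C_M$, set $V=qM\sum_k\ell_k^2$. Suppose that $V<\infty$, and that $\beta\ge0$ or $e=0$. Then*
$$\mathbf E\,|\hat p^{\,\ell}(f)-p_T(f)|^2\le\frac Mq\,\|e\|_{L^\infty(\nu)}^2+\frac VK .$$

*Proof.* By Jensen's inequality, the contribution of one tree to (6) has second moment at most $\mathbf E(\sum_{k<n}|\ell_k|)^2$. In $\mathcal C_M$, this is at most $V$ by Cauchy–Schwarz, since $\mathbf En\le qM$. In $\mathcal B_M$, Lemma 9 bounds it by
$$\sum_{k,l}|\ell_k|\theta_M^{k/2}\,|\ell_l|\theta_M^{l/2}\,\theta_M^{|k-l|/2}\le V .$$

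The mean of this contribution is $\sum_k\ell_ka_k(f)=\int\ell h\,d\nu$. The exchange of sum and integral is justified because $\sum_k|\ell_k|\theta^k$ belongs to $L^2(\nu)$. Indeed, it is bounded on $[0,\theta_M]$ in the first class, and is $O((1-\theta)^{-1/2})$ in the second.

By (10), the bias is $-\int eh\,/(q(1+\beta\theta))\,d\nu$. Apply Cauchy–Schwarz, using $\nu([0,1))\le1$ and $\|h\|^2\le qM$. $\square$

### 5.2 Optimal weights

A direct calculation shows that $\beta^2\theta_M-1$ has the sign of $\kappa_M-\kappa$. So $\kappa\le\kappa_M$ exactly when the pole $-1/\beta$ lies in the closed disc of radius $\sqrt{\theta_M}$. We use the classical conformal map of this disc slit along $[0,\theta_M]$.

**Lemma 11.** *There are $R>1$ and a function $\varphi$, analytic near the annulus $\{1/R\le|\zeta|\le R\}$, with the following properties.*

1. *We have $\varphi(1/\zeta)=\varphi(\zeta)$, and $t\mapsto\varphi(e^{it})$ is a bijection from $[0,\pi]$ onto $[0,\theta_M]$.*
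2. *The map $\varphi$ sends $\{1<|\zeta|\le R\}$ bijectively, with nonzero derivative, onto $\{|\theta|\le\sqrt{\theta_M}\}\setminus[0,\theta_M]$. It sends the outer circle onto the outer circle.*
3. *For $0<a\le\sqrt{\theta_M}$, we have $\varphi(R^{2I(a)/I(\infty)})=-a$. Moreover $I(\sqrt{\theta_M})=I(\infty)/2$.*

*Proof.* Let $\operatorname{sn}$ be the Jacobi function of modulus $k=\sqrt{\theta_M}$, with quarter periods $\Omega,\Omega'$. It maps the rectangle $(-\Omega,\Omega)\times(0,\Omega')$ conformally onto the upper half-plane, and satisfies $\operatorname{sn}(\omega+i\Omega')=1/(k\operatorname{sn}\omega)$ [16, Chapter VI]. The lower half of the rectangle is therefore mapped onto the upper half-disc of radius $k^{-1/2}$, with the bottom side mapped onto $[-1,1]$.

The function $\operatorname{sn}^2$ is even and $2\Omega$-periodic. Parts 1 and 2 follow on setting
$$\varphi(e^{-i\pi\omega/\Omega})=\theta_M\operatorname{sn}^2\omega,\qquad R=e^{\pi\Omega'/(2\Omega)} .$$
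The function $a(v)=-\theta_M\operatorname{sn}^2(iv)$ increases from $0$ to $\infty$ on $[0,\Omega')$ and solves $(a')^2=4a(a+1)(a+\theta_M)$. Hence $v=I(a(v))/2$ and $\Omega'=I(\infty)/2$. Since $a(\Omega'/2)=\sqrt{\theta_M}$, part 3 follows. $\square$

For $\kappa\le\kappa_M$, let $\zeta_0\in(1,R]$ be the solution of $\varphi(\zeta_0)=-1/\beta$. Thus $\zeta_0=R^{2\gamma_M}$ if $\kappa<\kappa_M$, and $\zeta_0=R$ if $\kappa=\kappa_M$.

**Theorem 12.** *Let $f$ be any Borel function with $|f|\le1$.*

1. *For each $K\ge2$ there is a sequence $\ell$, independent of $f$, for which $\hat p^{\,\ell}(f)$ has root-mean-square error at most $Cr_K$ on $\mathcal B_M$.*
2. *Let $\kappa<1/2$ and $\vartheta=\arcsin\sqrt\kappa$. Define $y>0$ by $\cosh(\pi y/4)=\sqrt K$, and define $\ell$ by (11) with*
$$e(\theta)=\frac{\cos(y\operatorname{artanh}\sqrt\theta)}{\cosh(y\vartheta)} .$$
*On $\mathcal C_M$, the root-mean-square error of $\hat p^{\,\ell}(f)$ is at most*
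$$2\Big(\frac Mq\cdot\frac{\beta^2+3}{\beta^2-1}\Big)^{1/2}K^{-2\vartheta/\pi}.$$

*Proof.* We apply Lemma 10 in each case.

**Case $\kappa>\kappa_M$.** Take $e=0$, which gives the weights (2). Then $V<\infty$ because $\beta^2\theta_M<1$.

**Case $\kappa=\kappa_M$.** Take $e(\theta)=(-\beta\theta)^J$ with $J=\lceil\ln K/\ln(1/\theta_M)\rceil$. Then $|e|\le\theta_M^{J/2}\le K^{-1/2}$ on $[0,\theta_M]$, and $V\le CJ$.

**Case $\kappa<\kappa_M$.** Choose $J$ with $K\le R^{2J}<R^2K$, and define
$$Q(\varphi(\zeta))=\tfrac12(\zeta^J+\zeta^{-J}).$$
By Lemma 11, $Q$ is well defined and continuous on the closed disc of radius $\sqrt{\theta_M}$. It is analytic off the slit, and hence in the whole open disc by Morera's theorem. It is real with $|Q|\le1$ on the slit, and $|Q|\le R^J$ on the boundary circle. Also $Q(-1/\beta)\ge\zeta_0^J/2$.

Take $e=Q/Q(-1/\beta)$, which cancels the pole in (11). Then $|e|\le2\zeta_0^{-J}$ on the slit. Parseval's identity on the boundary circle gives $V\le C(R/\zeta_0)^{2J}$. The mean squared error is thus at most $C\zeta_0^{-2J}\le CK^{-2\gamma_M}$.

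**Part 2.** The function $\cos(y\operatorname{artanh}u)$ is even in $u$, so $e$ is analytic in the unit disc. We have $e(-1/\beta)=1$, because $\operatorname{artanh}(i\beta^{-1/2})=i\vartheta$.

On $[0,1)$ we have $|e|\le1/\cosh(y\vartheta)$. In the disc, $|\operatorname{Im}\operatorname{artanh}u|<\pi/4$, so $|1-e|\le2\sqrt K/\cosh(y\vartheta)$. Parseval's identity on circles of radius tending to $1$ gives
$$\sum_k\ell_k^2\le\frac{4K}{q^2(\beta^2-1)\cosh^2(y\vartheta)} .$$
Finally, $\cosh(y\vartheta)\ge\frac12e^{y\vartheta}\ge\frac12K^{2\vartheta/\pi}$. $\square$

## 6 Lower bounds for dated trees

### 6.1 Trees whose shape and dates carry no information

Fix $0<t_0<t_1<T$, and put $H(s)=(t_1-s)/(t_1-t_0)$. For $\theta\in[0,\theta_M]$, consider the state-independent division rate
$$b_\theta(s)=\frac{\theta\,\mathbf 1_{(t_0,t_1]}(s)}{q\,(t_1-t_0)\,(1+\beta\theta H(s))\,(1-\theta H(s))},$$
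with death rate $\varepsilon b_\theta$.

**Lemma 13.** *The rate $b_\theta$ is nondecreasing in $\theta$. Under these rates,*
$$\mathbf EN=e^{(1-\varepsilon)\int b_\theta}=\frac{1+\beta\theta}{1-\theta},\qquad \mathbf P(n=k+1)=q(1+\beta\theta)(1-\theta)\theta^k .$$
*In particular $\mathbf EN=M$ at $\theta=\theta_M$. Given $n$, the law of the dated tree without its states does not depend on $\theta$.*

*Proof.* The derivative of $u/((1+\beta u)(1-u))$ has the sign of $1+\beta u^2>0$, which gives monotonicity. The formula for $\mathbf EN$ follows by integration, using (3).

Let $S(s)$ be the probability that a cell at time $s$ has an observed descendant. It solves $-\dot S=b_\theta S(1-\varepsilon-S)$ with $S(T)=q$. Hence $S=q(1+\beta\theta H)$ on $[t_0,t_1]$.

Conditionally on being nonempty, the observed tree is a pure-birth tree in which each lineage splits at rate $b_\theta S$ [17]. Here $\exp(-\int_s^{t_1}b_\theta S)=1-\theta H(s)$. The conditional density of exactly $k$ splits, at times $s_1<\dots<s_k$, is therefore
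$$k!\,(1-\theta)\prod_{j=1}^k(b_\theta S)(s_j)\,(1-\theta H(s_j))=\frac{k!\,(1-\theta)\,\theta^k}{(t_1-t_0)^{k}} .$$
Each split affects a uniformly chosen lineage. The remaining claims follow. $\square$

Let $\alpha^+,\alpha^-$ be positive measures on $[0,\theta_M]$ whose masses $|\alpha^\pm|$ sum to one. In the *ideal experiment*, the founder draws a sign $\sigma$ and a parameter $\theta$ with law $\alpha^\sigma(d\theta)$, and grows with rates $b_\theta,\varepsilon b_\theta$. We observe the dated tree, together with $\sigma$ if the tree is nonempty. Branching SDEs can imitate this experiment, as we prove in Appendix A.

**Lemma 14.** *Fix $x_+\ne x_-$ and $\delta>0$. Suppose that $|\alpha^+|$ is close enough to $1/2$, in terms of $x_\pm$, $\tau$ and $t_0$. For every large enough $\Lambda$, there is a model in $\mathcal B_M$ with the following properties.*

1. *The law of $\mathcal T$ is within $\delta$, in total variation, of the law of the ideal tree whose leaves receive independent Gaussian states with mean $x_\sigma$ and covariance $\frac\tau{2\Lambda}\mathrm{Id}$.*
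2. *We have $\big|p_T(f)-\sum_\sigma|\alpha^\sigma|f(x_\sigma)\big|\le\delta$ and $\mathbf EN\le\delta+\int\frac{1+\beta\theta}{1-\theta}\,d(\alpha^++\alpha^-)$.*
3. *Up to time $t_0$, the process is a single Brownian cell started at $(x_++x_-)/2$.*

### 6.2 Optimality of the rates

**Theorem 15.** *Let $M,M_0>1$, and let $f$ be bounded, continuous and nonconstant. There is $c>0$ such that the following holds for all large $K$. For every estimator $\hat p$, possibly randomized, some model in $\mathcal B_M\cap\mathcal C_{M_0}$ satisfies*
$$\mathbf P\big(|\hat p-p_T(f)|\ge c\,r_K\big)\ge1/4 .$$
*This remains true if the estimator also receives independent snapshots taken at times up to $t_0$.*

*Proof.* **Step 1: reduction.** We compare the ideal experiments
$$\alpha^\pm=\alpha/2\qquad\text{and}\qquad\alpha^\pm=\alpha/2\pm\Delta .$$
Here $\alpha$ is a probability measure with $\int\frac{1+\beta\theta}{1-\theta}\,d\alpha<M_0$, and $\Delta$ is a signed measure with $-\alpha/2\le\Delta\le\alpha/2$. Let $P_k$ and $D_k$ be the integrals of $q(1+\beta\theta)(1-\theta)\theta^k$ against $\alpha$ and $\Delta$.

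The two experiments give the same probability to an empty tree. By Lemma 13, their $\chi^2$ divergence for one tree is $4\sum_kD_k^2/P_k$. It suffices to arrange that
$$4\sum_kD_k^2/P_k\le\frac1{8K},\qquad c\,r_K\le\big|\Delta([0,\theta_M])\big|\le Cr_K. \tag{12}$$

Indeed, the total variation distance between the laws of $K$ ideal trees is then at most $\frac12(e^{1/8}-1)^{1/2}<\frac14$. Choose $x_\pm$ with $f(x_+)\ne f(x_-)$. Apply Lemma 14 to both experiments, with the same $\Lambda$ and with $\delta$ sufficiently small in terms of $K$. We obtain two models in $\mathcal B_M\cap\mathcal C_{M_0}$ whose data are at total variation distance at most $1/2$, and whose values of $p_T(f)$ differ by at least $cr_K$. Their snapshots up to $t_0$ have the same law. Le Cam's two-point inequality gives the result.

If $\kappa>\kappa_M$, then (12) holds with $\alpha=\delta_0$ and $\Delta=cK^{-1/2}\delta_0$. From now on, assume $\kappa\le\kappa_M$.

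**Step 2: the perturbation.** Let $\varpi$ be the image of $dt/2\pi$ under $t\mapsto\varphi(e^{it})$ on $[0,2\pi]$. Choose $\eta\in(0,1/2)$ with $1+2\eta M<M_0$, and set
$$\alpha=(1-2\eta)\delta_0+\eta\,\delta_{\theta_M}+\eta\,\varpi .$$
The atom at $\theta_M$ gives $P_k\ge c\,\theta_M^k$. For finitely many real coefficients $c_j$ with $\sum_j|c_j|\le\eta/2$, let $\Delta$ be the image under the same map of
$$\frac{\sum_jc_j\cos(jt)}{1+\beta\varphi(e^{it})}\,\frac{dt}{2\pi}.$$
Then $-\alpha/2\le\Delta\le\alpha/2$.

Put $\Gamma(\zeta)=\sum_jc_j\zeta^{-j}$. Since $\varphi(e^{it})$ is even in $t$,
$$D_k=\frac q{2\pi i}\oint_{|\zeta|=1}\Gamma\,(1-\varphi)\,\varphi^k\,\frac{d\zeta}\zeta .$$
Move the contour to $|\zeta|=R$. There $\varphi(Re^{it})=\sqrt{\theta_M}\,e^{is(t)}$, where $s$ is a diffeomorphism of the circle. So the numbers $\theta_M^{-k/2}D_k$ are Fourier coefficients, in the variable $s$, of $\Gamma$ times a fixed bounded function. Bessel's inequality gives
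$$\sum_kD_k^2/P_k\le C\sum_jc_j^2R^{-2j}. \tag{13}$$

**Step 3: the separation.** We have $\Delta([0,\theta_M])=\sum_jc_jg_j$, where
$$g_j=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\zeta^{-j-1}}{1+\beta\varphi(\zeta)}\,d\zeta .$$
By Lemma 11, there is $R'>R$ such that the only pole in $1\le|\zeta|\le R'$ is a simple pole at $\zeta_0$. The residue theorem gives
$$g_j=A\,\zeta_0^{-j}+O\big((R')^{-j}\big),\qquad A=-\frac1{\beta\zeta_0\varphi'(\zeta_0)}\ne0 .$$

If $\kappa<\kappa_M$, choose $J$ with $K\le R^{2J}<R^2K$. Let $c_J$ be a small constant and let all other coefficients vanish. The right side of (13) is at most $Cc_J^2/K$, and $|c_Jg_J|$ is of order $\zeta_0^{-J}\asymp K^{-\gamma_M}$.

If $\kappa=\kappa_M$, let $J=\lfloor\ln K/(4\ln R)\rfloor$. Set $c_j=c'R^j/\sqrt{JK}$ for $J\le j<2J$, with $c'$ small, and let the other coefficients vanish. Then $\sum_j|c_j|\to0$, and the right side of (13) is $C(c')^2/K$. Since $\zeta_0=R$, we have $\sum_jc_jg_j\sim c'A\sqrt{J/K}$.

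In both cases (12) holds. $\square$

**Corollary 16.** *Let $\kappa<1/2$. For every $M_0>1$,*
$$\mathcal R_K(\mathcal C_{M_0})\ge K^{-\frac2\pi\arcsin\sqrt\kappa-o(1)} .$$
*Moreover, if $\kappa\le\kappa_M$, no procedure returns an exact sample of $p_T$ using an expected number of trees that is bounded over $\mathcal B_M$.*

*Proof.* As $M\to\infty$, we have $\kappa_M\to1/2$ and $\theta_M\to1$. By dominated convergence, $I(a)\to2\arctan\sqrt a$ for each $a\le\infty$. Hence
$$\gamma_M\to\frac2\pi\arctan\beta^{-1/2}=\frac2\pi\arcsin\sqrt\kappa .$$
Theorem 15, applied for each large fixed $M$, gives the first claim.

Suppose that an exact sampler uses at most $C$ trees on average. Run it $\lfloor K/(16C)\rfloor$ times on fresh trees, and average $f$ over its outputs. By Markov's inequality, $K$ trees suffice with probability at least $15/16$. By Chebyshev's inequality, the error is $O(K^{-1/2})$ with probability at least $15/16$. This contradicts Theorem 15, because $r_K\sqrt K\to\infty$. $\square$

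Theorem 1 follows from Theorems 5, 12 and 15 and Corollary 16.

## 7 Discussion

When the sampling probability is known, the subsampling bias of generation weights can be removed using only the shape of the observed tree. Without death, observing half of the cells gives the rate $K^{-1/2}$ however fast they divide. Below one half, the bias can still be removed, at the polynomial cost given in Theorem 1. Proposition 7 also provides a check on the model, since the sequence $\mathbf P(n=1),\mathbf P(n=2),\dots$ must be completely monotone.

Three limitations remain.

1. We do not remove the bias caused by a death rate that is not proportional to $b$. For such a rate, only Corollary 4 fails among the ingredients of Theorems 5.1 and 12.2. With $\varepsilon$ set to $0$ in the weights, these estimators target $\Phi_f(0)$, the mean of the estimator of [1] under complete sampling.
2. The lower bounds concern the marginal at one time, and they use potentials that become steeper as $K$ grows. A known bound on the derivatives of $\Psi$ might allow faster rates.
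3. On $\mathcal C_M$ we determine the exponent but not the exact order. We do not know whether the arcsine exponent holds with no bound on the mean clone size.

## Appendix A: Realization of the ideal experiment by a branching SDE

We prove Lemma 14. Choose coordinates in which $x_\pm=\pm a\mathbf e_1$ with $a>0$, and write $x=(x^1,x^\perp)$.

**Step 1: discretization.** Round $\theta$ down to a fine finite grid. This preserves $|\alpha^\pm|$ and does not increase the mean clone size. By Lemma 13, it changes the law of the ideal observation arbitrarily little in total variation. We may therefore assume that there are finitely many pairs $(\sigma_i,\theta_i)$, each of positive probability.

**Step 2: the model.** Start the founder at $0$, and take $\Psi=b=0$ until time $t_0$. Partition $\mathbb R$ into intervals $U_i$ such that $\mathbf P(X^1_{t_0}\in U_i)$ is the probability of $(\sigma_i,\theta_i)$. Place the intervals with $\sigma_i=-$ to the left of a point $\xi$, and the others to its right. If $|\alpha^+|$ is close enough to $1/2$, then $|\xi|<a$.

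Set $b(s,x)=b_{\theta_i}(s)$ for $x^1\in U_i$, and $d=\varepsilon b$. By Lemma 13, the model belongs to $\mathcal B_M$, with $\bar b=b_{\theta_M}$.

Choose an interior point $u_i$ of each $U_i$. Take $\rho>0$ so small that each $u_i$ is farther than $2\rho$ from the endpoints of $U_i$, and $|\xi|<a-2\rho$. Let $v_1,v_2$ be smooth functions on $\mathbb R$ such that:

- $v_1(u)=\frac12(u-u_i)^2$ when $u\in U_i$ is at distance at least $\rho$ from the endpoints of $U_i$;
- $v_2(u)=\frac12(u\mp a)^2$ when $\pm(u-\xi)\ge\rho$.

Set $\Psi=\Lambda\big(v_1(x^1)+\frac12|x^\perp|^2\big)$ on $(t_0,t_1]$, and use the same formula with $v_2$ on $(t_1,T]$. The drift is globally Lipschitz.

**Step 3: comparison.** Define a second process as follows. If the founder satisfies $X^1_{t_0}\in U_i$, all its descendants branch with rates $b_{\theta_i},\varepsilon b_{\theta_i}$. They follow the Ornstein–Uhlenbeck dynamics of strength $\Lambda$ centred at $u_i\mathbf e_1$ until $t_1$, and centred at $x_{\sigma_i}$ afterwards. Its genealogy is that of the ideal experiment. Given $i$, this genealogy is independent of the motion, does not depend on $\Lambda$, and has finitely many cells.

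Couple the two processes so that they agree until a cell leaves the region where their coefficients coincide. For small $\rho$, the founder is farther than $2\rho$ from all endpoints at time $t_0$, except with arbitrarily small probability. Along each line of descent, the deterministic part of the motion follows a segment towards the current centre. The noise is $\sqrt\tau$ times a term of the form
$$\int_0^se^{-\Lambda(s-r)}dB_r=e^{-\Lambda s}B_s+\int_0^s\Lambda e^{-\Lambda(s-r)}(B_s-B_r)\,dr ,$$
which tends to $0$ uniformly on bounded intervals as $\Lambda\to\infty$. The two processes therefore agree with arbitrarily high probability, if we take $\rho$ small and then $\Lambda$ large.

**Step 4: the final states.** No branching occurs after $t_1$. In the second process, given the genealogy and the states at $t_1$, the final states are independent Gaussians. Their means are $x_\sigma+e^{-\Lambda(T-t_1)}(X_{t_1}-x_\sigma)$, and their covariance is $\frac\tau{2\Lambda}(1-e^{-2\Lambda(T-t_1)})\mathrm{Id}$.

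The states at $t_1$ are tight as $\Lambda\to\infty$, and $\sqrt\Lambda\,e^{-\Lambda(T-t_1)}\to0$. So these laws approach the Gaussian law in property 1 in total variation. This proves property 1.

The same coupling applies to a single path of (1). Property 2 then follows from the continuity of $f$, the identity $\mathbf EN=\mathbf E\mathcal E_T$, and the bound $\mathcal E_T\le M$. Property 3 holds by construction. $\square$
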